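# The Exact Worst-Case Forecast Horizon for Production Planning with Convex Costs and Backlogging

Claude

*Autonomous unpublished manuscript*

Smith and Zhang (1998) showed that, with convex costs and no backlogging, a forecast need only outlast the longest profitable holding time. We determine how much of this result survives when demand may be backlogged. The model has one product, integer quantities, discount factor $\alpha$, marginal production costs in $[\delta,\gamma]$, and marginal holding and backlogging costs of at least $h>0$ and $b>(1-\alpha)\gamma$. A forecast horizon depending only on these five numbers exists if and only if either holding or backlogging can never pay. When inventory costs are linear with rates $h$ and $b$, the least such horizon is the length of the longest orbit of two affine maps inside $(\delta,\gamma)$. It is finite precisely under a staircase whose corners are indexed by rational numbers, and it has no closed form in exponentials and logarithms. If we also fix a stationary piecewise linear production cost with extreme slopes $\delta$ and $\gamma$, a demand-independent horizon exists whenever $\gamma-\delta<h+b$. When $\gamma-\delta>(h+b)/\alpha$, the model with one regular rate and one overtime rate has a bounded demand sequence with no forecast horizon at all.

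(*Forecast Horizon*; *Backlogging*; *Convex Costs*; *Lower Bounds*)

## 1. Introduction

A firm with increasing marginal production costs can smooth its output in two ways. It can produce early and hold stock, or it can produce late and backlog demand. Both link today's decision to future data. A *forecast horizon* is a number of periods whose data determine an optimal first decision, whatever happens afterwards (Bès and Sethi 1988; Chand, Hsu, and Sethi 2002).

Smith and Zhang (1998) found such a horizon for time-varying convex costs without backlogging. Let marginal production costs lie between $\delta$ and $\gamma$, and let marginal holding costs be at least $h$. Up to the rounding convention, their horizon is

$$N_h=\left\lceil \log_\alpha \frac{(1-\alpha)\delta+h}{(1-\alpha)\gamma+h}\right\rceil .$$

It does not involve demand, and $N_h-1$ is the longest time for which holding a unit can pay. If marginal backlogging costs are at least $b$, the longest profitable delay is $N_b-1$, where

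$$N_b=\left\lceil \log_\alpha \frac{b-(1-\alpha)\gamma}{b-(1-\alpha)\delta}\right\rceil .$$

One might expect some combination of $N_h$ and $N_b$ to be a forecast horizon when both options are available.

Horizons under backlogging have a long history. Lieber (1973) extended the results of Modigliani and Hohn (1955) to strictly convex production costs with linear holding and backlogging costs. He traced the existence of horizons to the kink of the inventory cost at zero. Morton (1978) gave a forward algorithm that reaches either an exact or an asymptotic horizon. Closest to our question, Ghate and Smith (2009) extended the Smith–Zhang approach to backlogging and reported a closed-form formula for the minimum forecast horizon. Forecast horizons are known to fail in other models, including lot sizing with setup costs (see Chand et al. 2002) and energy storage with conversion losses (Prat et al. 2024).

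The following example shows that they can also fail with stationary convex costs.

**Example 1.** One unit per period can be made at cost 62, and further units cost 110 each. Holding costs 10 per unit per period, backlogging costs 28, and $\alpha=0.9$. Thus $N_h=N_b=3$. Initial inventory is zero, and demand is forecast to be
$$0,\ 1,\ 2,\ 0,\ 2,\ 0,\ 2,\ \ldots$$
through period $N$. If demand is 0 thereafter, every optimal schedule is idle in period 1. If it is 2 thereafter, every optimal schedule produces in period 1. This holds for every $N$, as we verify in §3.4.

A unit made today need not be stored for long to affect the distant future. It displaces a later unit, which fills a backlog and displaces another. The holding costs incurred and the backlogging costs saved can offset each other indefinitely.

Any finite horizon formula for backlogging must therefore exclude Example 1 by hypothesis or use a weaker notion of horizon. We have not checked the detailed hypotheses of Ghate and Smith (2009) against the example, and none of our proofs relies on that paper.

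We obtain three results, all under the assumption $b>(1-\alpha)\gamma$, which makes permanent backlogging unattractive.

1. **Convex inventory costs.** The least horizon valid for all instances is $N_h$ if backlogging can never pay, $N_b$ if holding can never pay, and infinite otherwise (Corollary 1).
2. **Linear inventory costs.** We determine the least such horizon for all parameter values (Theorem 1) and characterize when it is finite (Theorem 2). The lower bound needs only a stationary production cost with three rates and demands of at most 3.
3. **Linear inventory costs and a fixed stationary piecewise linear production cost.** A demand-independent horizon exists if $\gamma-\delta<h+b$. With two production rates and $\gamma-\delta>(h+b)/\alpha$, some instance has no horizon. For that instance, the unavoidable loss from an $N$-period forecast decays only at the discount rate (Theorem 3).

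Our marginal analysis follows Veinott (1964), and our price sequences are discrete relatives of Lieber's extrapolations. Read backwards in a narrow price range, these sequences are orbits of a *contracted rotation*. The devil's staircase of that map and the series describing its orbits are known (Ding and Hemmer 1987; Bugeaud 1993; Laurent and Nogueira 2018). The interval-rotation argument in Theorem 2 appears, for the doubling map, in Glendinning and Sidorov (2015). We prove the dynamical facts we need but do not claim them as new. Our contribution is their exact correspondence with forecast horizons and the consequences for production planning.

Section 2 states the model. Section 3 proves the matching upper and lower bounds and the existence results. Section 4 shows when a closed form is available and how to compute the horizon otherwise.

## 2. Problem Formulation

Fix parameters
$$0<\alpha<1,\qquad 0<\delta<\gamma,\qquad h>0,\qquad b>(1-\alpha)\gamma .$$
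We call such parameters *admissible*. Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and let $\lceil\cdot\rceil$ denote the usual ceiling.

**Data of an instance:**

- $I_0$ is the initial inventory, an integer.
- $D_n$ is the demand in period $n$, a nonnegative integer.
- $c_n(k)$ is the production cost, with marginal cost $m_n(k)=c_n(k)-c_n(k-1)$ for $k\ge1$.
- $g_n(i)$ is the cost of ending period $n$ with inventory $i\in\mathbb Z$, with marginal cost $e_n(i)=g_n(i)-g_n(i-1)$.

**Decision variables:**

- $P_n$ is production in period $n$.
- $I_n$ is ending inventory, with negative values denoting backlog.

The problem is

$$(Q)\qquad \text{Minimize }\ \sum_{n=1}^\infty \alpha^{n-1}\,[c_n(P_n)+g_n(I_n)]$$
$$\text{subject to }\ I_n=I_{n-1}+P_n-D_n,\qquad P_n\in\{0,1,2,\ldots\},\qquad n\ge1 .$$

We make three assumptions.

**A0.** Each $c_n$ is convex, $c_n(0)=0$, and $\delta\le m_n(k)\le\gamma$ for all $k\ge1$.

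**A1.** Each $g_n$ is convex, $g_n(0)=0$, $g_n(1)\ge h$, and $g_n(-1)\ge b$. Hence $e_n(i)\ge h$ for $i\ge1$ and $e_n(i)\le-b$ for $i\le0$.

**A2.** $\sum_n\alpha^nD_n<\infty$, and $\sum_n\alpha^ng_n(i)<\infty$ for every $i\ge0$.

Let $\mathcal C$ be the family of all such instances. Let $\mathcal L\subset\mathcal C$ consist of those with $g_n(i)=hi^++bi^-$ for every $n$.

**Definition.** An integer $N\ge1$ is a *forecast horizon* for an instance in a family $\mathcal F$ if some one production level is an optimal first decision for all instances of $\mathcal F$ that share its initial inventory and its data in periods $1,\ldots,N$. The horizon is *uniform* if it is a forecast horizon for every instance of $\mathcal F$. We write $N^*(\mathcal F)$ for the least uniform horizon, with $N^*(\mathcal F)=\infty$ if there is none.

Ties may be broken in any way under this definition. Our lower bounds therefore apply to every decision rule that sees only $N$ periods of data.

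The *loss* of a first decision is the cost of the best schedule beginning with it, minus the optimal cost.

## 3. Existence of Forecast Horizons

We first derive a recursion for the marginal value of inventory. We then show that distant data can change the first decision only through a sequence of prices inside $(\delta,\gamma)$, and that in $\mathcal L$ such sequences can be realized.

### 3.1. Marginal Values and the N-Horizon Problem

Let $V_n(x)$ be the infimum of the cost from period $n$ onward, discounted to period $n$, when entering inventory is $x$. It is nonnegative. It is finite by A2, since one can produce just enough to avoid backlog. Putting $W_n=g_n+\alpha V_{n+1}$, we have

$$V_n(x)=\min_{k\ge0}\{c_n(k)+W_n(x-D_n+k)\}. \tag{1}$$

The minimum is attained because $c_n(k)\ge\delta k$. Since costs are nonnegative, choosing a minimizer in each period gives an optimal schedule.

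Each $V_n$ is convex. To see this, delete all costs after period $T$. The resulting value functions are convex, because infimal convolution preserves convexity on $\mathbb Z$. As $T\to\infty$, they increase to convex limits $\hat V_n\le V_n$. Their minimizers at $(n,x)$ are at most $V_n(x)/\delta$, so the limits also satisfy (1). Following the minimizers for $\hat V$ gives a schedule of cost at most $\hat V_n(x)$. Hence $\hat V_n=V_n$.

The $N$-horizon problem $(Q(N))$ keeps periods $1,\ldots,N$ and clears any final backlog at unit cost $\gamma$. Its value functions satisfy (1) for $n\le N$, with $V_{N+1}(x)=\gamma x^-$.

For either problem, define the nonincreasing functions

$$u_n(x)=V_n(x-1)-V_n(x),\qquad v_n(i)=W_n(i-1)-W_n(i)=\alpha u_{n+1}(i)-e_n(i). \tag{2}$$

Raising first-period production from $k-1$ to $k$, and continuing optimally, changes total cost by

$$m_1(k)-v_1(I_0-D_1+k). \tag{3}$$

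This quantity is nondecreasing in $k$.

**Lemma 1.** *In $(Q)$, and in $(Q(N))$ for $n\le N$,*

$$u_n(x)=\max_{k\ge0}\ \min\{m_n(k+1),\ v_n(x-D_n+k)\}. \tag{4}$$

*Moreover, $u_n(x)\le\gamma$ for all $x$, and $u_n(x)\ge\delta$ for $x\le0$. These bounds also hold for $u_{N+1}$ in $(Q(N))$.*

**Proof.** Drop the subscript $n$, put $y=x-D$, and let $j$ attain the minimum in (1). Then $v(y+j+1)\le m(j+1)$. If $j\ge1$, then also $m(j)\le v(y+j)$.

With entering inventory $x-1$, the $k$th unit changes cost by $m(k)-v(y+k-1)$. This is nonpositive for $1\le k\le j$ and nonnegative for $k\ge j+2$. So either $j$ or $j+1$ is optimal at $x-1$, and
$$u(x)=\min\{v(y+j),\,m(j+1)\}.$$
For $k<j$ we have $m(k+1)\le m(j)\le u(x)$. For $k>j$ we have $v(y+k)\le v(y+j+1)\le u(x)$. This proves (4), and $u_n\le\gamma$ follows.

Now let $x\le0$ in $(Q)$. Take an optimal schedule from $x-1$, and suppose its first positive production occurs $t$ periods later, where $0\le t\le\infty$. Start instead from $x$ and delete one unit of that production, if there is any. The saving is at least
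$$(1-\alpha^t)\frac{b}{1-\alpha}+\alpha^t\delta\ \ge\ \delta .$$

In $(Q(N))$, $u_{N+1}(x)$ equals $\gamma$ for $x\le0$ and equals $0$ otherwise. Backward induction with $k=0$ in (4) gives $u_n(x)\ge\min\{\delta,\,b+\alpha\delta\}=\delta$ for $x\le0$. □

### 3.2. The Least Uniform Forecast Horizon

A pair of prices $p\to p'$ is a *holding step* if $p=\alpha p'-h$, and a *backlog step* if $p=\alpha p'+b$. From any $p\in[\delta,\gamma]$, a holding step raises the price and a backlog step lowers it.

A *chain* is a sequence in the open interval $(\delta,\gamma)$ whose consecutive terms form steps. Let
$$\Lambda=\sup\{\text{number of terms in a chain}\}.$$

We will often *shift* a finite sequence of steps by replacing each $p_n$ with $p_n+t\alpha^{1-n}$. This preserves the steps and moves all terms in the same direction. In particular, a finite sequence of steps in $[\delta,\gamma)$ or in $(\delta,\gamma]$ can be shifted to a chain.

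**Lemma 2.** *Fix $I_0$ and the data of periods $1,\ldots,N$. Consider $(Q(N))$ together with all instances of $\mathcal C$ having these data.*

*(a) Suppose two of these problems, distinguished by a prime, satisfy $v_1(i_1)<p_1<v_1'(i_1)$ for some integer $i_1$ and some $p_1\in[\delta,\gamma]$. Then there are integers $i_2,\ldots,i_N$ and prices $p_2,\ldots,p_{N+1}\in(\delta,\gamma)$ such that*

$$p_n=\alpha p_{n+1}-e_n(i_n),\qquad 1\le n\le N. \tag{5}$$

*(b) If (5) has no solution with integers $i_1,\ldots,i_N$ and all $N+1$ prices in $(\delta,\gamma)$, then these problems have a common optimal first decision.*

**Proof.** (a) Suppose $n\le N$, $p_n\in[\delta,\gamma]$, and $v_n(i_n)<p_n<v_n'(i_n)$. Define $p_{n+1}$ by (5). By (2) and Lemma 1,
$$u_{n+1}(i_n)<p_{n+1}<u'_{n+1}(i_n)\le\gamma .$$
If $i_n\le0$, then $p_{n+1}>u_{n+1}(i_n)\ge\delta$. If $i_n\ge1$, then $p_{n+1}>p_n\ge\delta$. Thus $p_{n+1}\in(\delta,\gamma)$.

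If $n<N$, let $k$ attain the maximum in (4) for $u'_{n+1}(i_n)$, and put $i_{n+1}=i_n-D_{n+1}+k$. Both $m_{n+1}(k+1)$ and $v'_{n+1}(i_{n+1})$ exceed $p_{n+1}$. In the unprimed problem, (4) gives
$$\min\{m_{n+1}(k+1),\,v_{n+1}(i_{n+1})\}<p_{n+1}.$$
Hence $v_{n+1}(i_{n+1})<p_{n+1}$, and the induction continues.

(b) By (a), the function $\bar v=\min\{\gamma,\max\{\delta,v_1\}\}$ is the same in all the problems. Produce the $k$th unit in period 1 exactly when

$$\bar v(I_0-D_1+k)>m_1(k)\qquad\text{or}\qquad \bar v(I_0-D_1+k)=\gamma. \tag{6}$$

The selected values of $k$ form an initial segment of the positive integers. In each problem, (3) is nonpositive on this segment and nonnegative beyond it. The segment is finite because total cost tends to infinity with $P_1$. The resulting decision is therefore optimal in each problem. □

We turn to the lower bound. Call a production cost $c$ satisfying A0 *tiered* if its marginal costs satisfy $m(1)=\delta$ and $m(k)=\gamma$ for all $k>K$, for some integer $K\ge1$. Let $\mathcal L(c)$ consist of the instances of $\mathcal L$ with $c_n=c$ for every $n$.

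**Lemma 3.** *Let $c$ be tiered, and let $p_1=m(k_1)$ with $1\le k_1\le K$. Let $p_1\to\cdots\to p_{N+1}$ be steps. Suppose that each $p_n$ with $n\ge2$ lies in $(\delta,\gamma)$, at distance $\epsilon_n>0$ from the set of marginal costs of $c$.*

*Put $k_n=\#\{k:m(k)<p_n\}$ for $n\ge2$. Put $i_n=1$ if $p_n\to p_{n+1}$ is a holding step, and $i_n=0$ otherwise. Set $I_0=i_0=0$ and*

$$D_n=i_{n-1}+k_n-i_n\quad(1\le n\le N),\qquad \epsilon=\min_{2\le n\le N+1}\alpha^{n-1}\epsilon_n . \tag{7}$$

*In $\mathcal L(c)$, if all later demands are $0$, every first decision $P_1\ge k_1$ loses at least $\epsilon$. If all later demands are $K+1$, every first decision $P_1<k_1$ loses at least $\epsilon$.*

**Proof.** Since $1\le k_n\le K$, the demands in (7) lie in $\{0,\ldots,K+1\}$. Use unprimed symbols for the low continuation and primed symbols for the high one.

In the low continuation, $V_{N+1}(0)=0$ and $V_{N+1}(-1)\le\delta$. Hence $u_{N+1}(i_N)\le u_{N+1}(0)\le\delta$.

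The high continuation is stationary after period $N$, so $u'_{N+1}=u'_{N+2}$. Let $w=u'_{N+1}(1)$. Taking $k=K$ in (4) gives
$$w\ge\min\{\gamma,\ b+\alpha u'_{N+2}(0)\}\ge\min\{\gamma,\ b+\alpha w\}.$$
If $w<\gamma$, this forces $w\ge b/(1-\alpha)>\gamma$, a contradiction. Thus $w=\gamma$, and so $u'_{N+1}(i_N)=\gamma$.

We have established the case $n=N$ of

$$u_{n+1}(i_n)\le p_{n+1}-\epsilon\alpha^{-n},\qquad u'_{n+1}(i_n)\ge p_{n+1}+\epsilon\alpha^{-n}. \tag{8}$$

Assume (8) for some $n$, and put $\eta=\epsilon\alpha^{1-n}$. By (2) and the choice of $i_n$,

$$v_n(i_n)\le p_n-\eta,\qquad v'_n(i_n)\ge p_n+\eta. \tag{9}$$

If $n\ge2$, then $\eta\le\epsilon_n$ and $i_{n-1}-D_n+k_n=i_n$. Splitting the maximum in (4) into $k<k_n$ and $k\ge k_n$ gives
$$u_n(i_{n-1})\le\max\{m(k_n),\,v_n(i_n)\}\le p_n-\eta .$$
Taking $k=k_n$ gives
$$u'_n(i_{n-1})\ge\min\{m(k_n+1),\,v'_n(i_n)\}\ge p_n+\eta .$$
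This is (8) for $n-1$. By induction, (9) holds for $n=1$.

Since $I_0-D_1+k_1=i_1$, the increment (3) at $k=k_1$ is at least $\epsilon$ in the low continuation and at most $-\epsilon$ in the high one. The conclusion follows because (3) is nondecreasing in $k$. □

The two bounds coincide.

**Theorem 1.** *For all admissible parameters, $N^*(\mathcal L)=\Lambda$. Moreover, whenever $1\le N<\Lambda$, two instances of $\mathcal L$ agree through period $N$ and have no optimal first decision in common. They can be chosen with $I_0=0$, demands in $\{0,1,2,3\}$, and the same stationary production cost with three rates.*

**Proof.** In $\mathcal L$, a solution of (5) with all prices in $(\delta,\gamma)$ is a chain with $N+1$ terms. So Lemma 2(b) shows that every integer $N\ge\Lambda$ is a uniform horizon.

If $N<\Lambda$, take a chain $p_1,\ldots,p_{N+1}$. A shift changes $p_n-p_1$ by $t(\alpha^{1-n}-1)$. After a suitable small shift, we may therefore assume that $p_n\ne p_1$ for all $n\ge2$. Apply Lemma 3 with marginal costs $\delta,p_1,\gamma,\gamma,\ldots$ and $k_1=K=2$. □

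### 3.3. When the Uniform Horizon Is Finite

For $0\le\rho\le1$, define

$$L(\rho)=(h+b)(1-\alpha)\sum_{n\ge1}\alpha^{n-1}\lfloor n\rho\rfloor-\frac h{1-\alpha},$$
$$U(\rho)=(h+b)(1-\alpha)\sum_{n\ge1}\alpha^{n-1}\lceil n\rho\rceil-\frac h{1-\alpha}.$$

Both functions increase strictly from $-h/(1-\alpha)$ to $b/(1-\alpha)$. The series converge uniformly, so $L$ is right-continuous and $U$ is left-continuous.

For a fraction $r/q$ in lowest terms, the floor and ceiling differ exactly when $q$ does not divide $n$. Thus

$$U(r/q)-L(r/q)=(h+b)\,\frac{1-\alpha^{q-1}}{1-\alpha^q}<h+b. \tag{10}$$

**Theorem 2.** *For admissible parameters, $N^*(\mathcal L)$ is finite if and only if there are coprime integers $0<r<q$ such that*

$$L(r/q)\le\delta\qquad\text{and}\qquad\gamma\le U(r/q). \tag{11}$$

*In that case $N^*(\mathcal L)\le q-1$, with equality if both inequalities in (11) are equalities. In particular, $N^*(\mathcal L)=\infty$ whenever $\gamma-\delta\ge h+b$.*

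**Proof.** By Theorem 1 we may work with $\Lambda$. For $0<\rho<1$ and $0\le\theta<1$, put
$$Z(\theta)=(h+b)(1-\alpha)\sum_{n\ge1}\alpha^{n-1}\lfloor\theta+n\rho\rfloor-\frac h{1-\alpha}.$$
Then $L(\rho)\le Z(\theta)\le U(\rho)$. Let $s=\lfloor\theta+\rho\rfloor\in\{0,1\}$ and $\theta'=\theta+\rho-s$. Since $\lfloor\theta+(n+1)\rho\rfloor=s+\lfloor\theta'+n\rho\rfloor$ for $n\ge0$,

$$Z(\theta)=\alpha Z(\theta')-h+(h+b)s. \tag{12}$$

So $Z(\theta)\to Z(\theta')$ is a holding step if $s=0$ and a backlog step if $s=1$.

*Sufficiency.* Suppose (11) holds. Take $\rho=r/q$, and let $z_j=Z(j/q)$ for $0\le j<q$. Coprimality gives
$$L(\rho)=z_0<z_1<\cdots<z_{q-1}=U(\rho).$$
By (12), $z_j\to z_{j+r}$ is a holding step for $j<q-r$, and $z_j\to z_{j+r-q}$ is a backlog step for $j\ge q-r$.

Every term of a chain lies in one of the cells $J_j=[z_j,z_{j+1})$, $0\le j\le q-2$. Consider a step $p\to p'$ of a chain, with $p\in J_j$.

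- If it is a holding step, then $p<\alpha z_{q-1}-h=z_{q-1-r}$. Hence $j+1<q-r$, and $p'\in J_{j+r}$.
- If it is a backlog step, then $p>\alpha z_0+b=z_{q-r}$. Hence $j\ge q-r$, and $p'\in J_{j+r-q}$.

Each step thus adds $r$ to the cell index modulo $q$. A chain with $q$ terms would visit every residue, but there is no cell with index $q-1$. Therefore $\Lambda\le q-1$.

If $\delta=z_0$ and $\gamma=z_{q-1}$, the $q-1$ points following $z_{q-1}$ on the cycle lie in $[\delta,\gamma)$. Shifting them gives $\Lambda=q-1$.

*Necessity.* Suppose no fraction satisfies (11). Let $\rho=\min\{t:L(t)\ge\delta\}$. The minimum exists by right-continuity and $L(1)>\delta$, and it is positive because $L(0)<0$.

Every rational $t\in(0,\rho)$ has $L(t)<\delta$, and therefore $U(t)<\gamma$. Left-continuity gives $U(\rho)\le\gamma$, which also implies $\rho<1$. Iterating (12) now gives an infinite sequence of steps in
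$$[L(\rho),U(\rho)]\subseteq[\delta,\gamma].$$

If $\rho$ is rational, the failure of (11) means that this sequence avoids at least one endpoint of $[\delta,\gamma]$. If $\rho$ is irrational, then for each $\theta<1$ some $n\rho$ has fractional part in $(0,1-\theta)$. Hence $Z(\theta)<U(\rho)$, and the sequence avoids $\gamma$. In both cases every finite segment can be shifted to a chain, so $\Lambda=\infty$.

The last assertion of the theorem follows from (10). □

In the $(\delta,\gamma)$-plane, the region with a finite uniform horizon is thus the admissible part of a union of quadrants. There is one quadrant, with corner $(L(t),U(t))$, for each rational $t\in(0,1)$.

### 3.4. Forecast Horizons for a Fixed Cost Function

The cost function in Theorem 1 may depend on $N$. We now fix all costs and let only initial inventory and demand vary.

**Theorem 3.** *Let the parameters be admissible, and let $c$ be tiered.*

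*(a) If $\gamma-\delta<h+b$, then $N^*(\mathcal L(c))<\infty$.*

*(b) Suppose $\gamma-\delta>(h+b)/\alpha$, and suppose $c$ charges $\delta$ for each of the first $K$ units and $\gamma$ thereafter. Then there are $\kappa>0$ and an instance of $\mathcal L(c)$, with $I_0=0$ and demands in $\{K-1,K,K+1\}$, that has the following property. For every $N$, every first decision loses at least $\kappa\alpha^N$ under one of the two continuations in which demand after period $N$ is constantly $0$ or constantly $K+1$. In particular, this instance has no forecast horizon.*

**Proof.** (a) Suppose $N$ is not a forecast horizon for some instance. We bound $N$ independently of that instance.

*Step 1: reduction to finitely many price sequences.* The optimal first decisions of each continuation form a nonempty finite interval of nonnegative integers. Let $k-1$ be the least right endpoint of these intervals. Since they have no common point, another interval lies entirely to the right of $k-1$. By (3), the two corresponding continuations satisfy
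$$v_1(i)<m(k)<v_1'(i),\qquad i=I_0-D_1+k .$$
Lemma 2(a) gives steps $p_1\to\cdots\to p_{N+1}$, with $p_1=m(k)$ and all later terms in $(\delta,\gamma)$.

The two successors of a price differ by $(h+b)/\alpha>\gamma-\delta$, so at most one lies in $(\delta,\gamma)$. Our sequence is therefore the beginning of a maximal sequence determined by $p_1$ alone. Since $c$ has finitely many distinct marginal costs, it suffices to bound $N$ for each $p_1$. If the maximal sequence is finite, its length is such a bound. Suppose it is infinite.

*Step 2: the sequence is periodic.* Let $\eta=h+b-(\gamma-\delta)>0$. If $|p_{n+1}-p_{l+1}|<\eta$, then steps $n$ and $l$ are of the same kind. Otherwise we would have $|p_n-p_l|>h+b-\alpha\eta>\gamma-\delta$. Consequently,
$$|p_{n+1}-p_{l+1}|<\eta\quad\Longrightarrow\quad|p_n-p_l|=\alpha\,|p_{n+1}-p_{l+1}| .$$

Choose an integer $M>(\gamma-\delta)/\eta$. Among any $M+1$ consecutive terms, two differ by less than $\eta$. Hence some $q\in\{1,\ldots,M\}$ satisfies $|p_n-p_{n+q}|<\eta$ for infinitely many $n$. For each such $n$ and each $j\le n$, we get $|p_j-p_{j+q}|<\alpha^{n-j}\eta$. Letting $n\to\infty$ shows that $p_j=p_{j+q}$ for every $j$.

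The cycle contains both kinds of step, since holding steps raise the price and backlog steps lower it.

*Step 3: each return to $p_1$ widens the disagreement.* For $p\in(\delta,\gamma)$, let
$$k^-(p)=\#\{k:m(k)<p\},\qquad k^+(p)=\#\{k:m(k)\le p\}.$$
Then $k^-(p)\le k^+(p)\le K$. In either continuation, (4) gives

$$\begin{aligned}u_n(x)<p&\iff v_n(x-D_n+k^-(p))<p,\\ u_n(x)>p&\iff v_n(x-D_n+k^+(p))>p.\end{aligned} \tag{13}$$

Set $x_1=y_1=i$. For $n<N$, set
$$x_{n+1}=x_n-D_{n+1}+k^-(p_{n+1}),\qquad y_{n+1}=y_n-D_{n+1}+k^+(p_{n+1}).$$
We claim that $v_n<p_n<v_n'$ at every integer of $[x_n,y_n]$, for all $n\le N$. This holds for $n=1$.

Suppose it holds for some $n\le N$. By the first paragraph of the proof of Lemma 2, each integer of $[x_n,y_n]$ yields a step from $p_n$ into $(\delta,\gamma)$. That step must be $p_n\to p_{n+1}$. Hence $u_{n+1}<p_{n+1}<u'_{n+1}$ on the interval, and

$$x_n\ge1\ \text{ if step $n$ is a holding step},\qquad y_n\le0\ \text{ if it is a backlog step}. \tag{14}$$

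If $n<N$, then (13) gives $v_{n+1}(x_{n+1})<p_{n+1}<v'_{n+1}(y_{n+1})$. Both functions are nonincreasing, so the claim holds for $n+1$.

The width $y_n-x_n$ never decreases. It grows by at least one whenever the price returns to $p_1$, because $p_1$ is a marginal cost of $c$. So $y_n-x_n\ge K$ for $Kq+1\le n\le N$.

Choose $n\in\{Kq+1,\ldots,(K+1)q\}$ such that step $n$ is a backlog step and step $n+1$ is a holding step. If $N>(K+1)q$, then (14) gives $y_{n+1}\le y_n+K\le K$ and $x_{n+1}\ge1$. The width at $n+1$ is then at most $K-1$, a contradiction. Hence $N\le(K+1)q$.

(b) Put $w=(h+b)/\alpha$, and choose $a$ with $\delta<a<a+w<\gamma$. Start from $p_1=\delta$. Take a holding step if it leads to a price below $a+w$, and take a backlog step otherwise.

The two successors of a price differ by $w$, so every backlog step taken ends at or above $a$. Since backlog steps lower the price, the first step is a holding step. By induction,
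$$\delta<\min\{a,p_2\}\le p_n<a+w<\gamma\qquad(n\ge2).$$
Let $\kappa=\min\{a-\delta,\ p_2-\delta,\ \gamma-a-w\}>0$, and apply Lemma 3 with $k_1=K$. Every $k_n$ equals $K$, so the demands $D_n=K+i_{n-1}-i_n$ form a single sequence that does not depend on $N$. Finally, $\epsilon\ge\kappa\alpha^N$. □

Example 1 follows from Lemma 3 with $K=k_1=1$ and the steps
$$62\to80\to100\to80\to100\to\cdots .$$
Here $\epsilon_n\ge10$. Any decision based on $N$ periods therefore loses at least $10(0.9)^N$ under one of the two continuations.

The order $\alpha^N$ in (b) is exact. In $\mathcal L$ we have $-h/(1-\alpha)\le u_{N+1}\le\gamma$, since an extra unit adds at most $h$ to each period's cost. By (2) and (4), the functions $v_1$ of $(Q)$ and $(Q(N))$ differ by at most $\alpha^N(\gamma+h/(1-\alpha))$. For the demands in (b), $D_1=K-1$ and $v_1(2)\le\alpha\gamma-h<\gamma$, so all optimal first decisions lie in $\{0,\ldots,K\}$. An optimal first decision of $(Q(N))$ therefore loses at most $K\alpha^N(\gamma+h/(1-\alpha))$ under any continuation.

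Assuming a unique optimal first decision does not restore a uniform bound. Under the high continuation in (b), the only optimal first decision is $K$, yet $N$ is not a forecast horizon for that instance.

The thresholds in (a) and (b) differ by the factor $\alpha$. We do not settle the fixed-cost question between them.

## 4. Computing Forecast Horizons

We begin with general convex inventory costs. As in Smith and Zhang (1998), only lower bounds on the marginal inventory costs are used.

**Corollary 1.** *For admissible parameters,*

$$N^*(\mathcal C)=\begin{cases}N_h&\text{if } b\ge\gamma-\alpha\delta,\\ N_b&\text{if } h\ge\alpha\gamma-\delta,\\ \infty&\text{otherwise.}\end{cases}$$

*If both inequalities hold, then $N_h=N_b=1$.*

**Proof.** Consider a solution of (5) with all prices in $(\delta,\gamma)$.

Suppose $b\ge\gamma-\alpha\delta$. An index $i_n\le0$ would give $p_n\ge\alpha p_{n+1}+b>\gamma$. So $p_n\le\alpha p_{n+1}-h$ for every $n$. Iterating gives
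$$(1-\alpha)\delta+h<\alpha^N[(1-\alpha)\gamma+h],$$
which is equivalent to $N<N_h$. Conversely, if this inequality holds, then $N$ holding steps from a price just above $\delta$ form a chain. Lemma 2(b), Theorem 1, and the inclusion $\mathcal L\subset\mathcal C$ give $N^*(\mathcal C)=N_h$.

Suppose $h\ge\alpha\gamma-\delta$. An index $i_n\ge1$ would give $p_n<\delta$. So $p_n\ge\alpha p_{n+1}+b$ for every $n$, and
$$b-(1-\alpha)\gamma<\alpha^N[b-(1-\alpha)\delta],$$
which is equivalent to $N<N_b$. Backlog steps from a price just below $\gamma$ give the converse. If both inequalities hold, no step is possible and both horizons equal 1.

In the remaining case, put $p=\delta+t$ and $p'=\gamma-t$. For small $t>0$, we have
$$h'=\alpha p'-p\ge h,\qquad b'=p'-\alpha p\ge b .$$
The instances with linear rates $h'$ and $b'$ belong to $\mathcal C$. For those rates, $p,p',p,p',\ldots$ is an infinite chain. Theorem 1 gives $N^*(\mathcal C)=\infty$. □

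If $b>\gamma-\alpha\delta$, then $v_n(i)>\gamma$ for $i\le0$ by Lemma 1, so no optimal schedule ever backlogs. The lower-bound instances then have the same optimal schedules as in the Smith–Zhang model. Their formula rounds strictly upward. It can therefore be lowered by one when its logarithm is an integer, and it cannot otherwise be improved as a function of $\alpha,\delta,\gamma,h$.

For linear inventory costs there is no comparable formula. Call a set *definable* if it can be described by a first-order formula over the reals using constants, addition, multiplication, order, and the exponential function. This covers conditions built from arithmetic, powers, logarithms, maxima, and finitely many case distinctions. By the theorem of Wilkie (1996), every definable subset of $\mathbb R$ is a finite union of points and intervals.

**Corollary 2.** *Fix $\alpha,h,b$ with $\alpha b>(1-\alpha)h$. The set $F$ of admissible pairs $(\delta,\gamma)$ with $N^*(\mathcal L)<\infty$ is not definable. Hence $N^*(\mathcal L)$ cannot be obtained by rounding the value of a definable function, even one allowed to take the value $\infty$.*

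**Proof.** Order $F$ by inclusion of the intervals $(\delta,\gamma)$. By Theorem 2 and the strict monotonicity of $L$ and $U$, every admissible corner $(L(t),U(t))$ with rational $t\in(0,1)$ is maximal. Any other member of $F$ satisfies (11) with a strict inequality and can be enlarged slightly within $F$. So the maximal elements are exactly the admissible corners.

As $t\uparrow1$,
$$L(t)\to\frac{\alpha b-(1-\alpha)h}{1-\alpha}>0,$$
while $U(t)<b/(1-\alpha)$. Infinitely many corners are therefore admissible. If $F$ were definable, the first coordinates of its maximal elements would form a countably infinite definable subset of $\mathbb R$. This contradicts Wilkie's theorem. □

A finite horizon can nevertheless be computed by following a single price. By Theorem 2, only the case $\gamma-\delta<h+b$ needs attention.

**Corollary 3.** *Let the parameters be admissible, with $\gamma-\delta<h+b$. Starting at $\delta$, let $n_+$ be the greatest number of successive moves*
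$$p\mapsto(p+h)/\alpha\qquad\text{or}\qquad p\mapsto(p-b)/\alpha$$
*that stay in $[\delta,\gamma)$. Define $n_-$ in the same way for the moves*
$$p\mapsto\alpha p-h\qquad\text{or}\qquad p\mapsto\alpha p+b .$$
*Either count may be infinite. In each direction at most one move is available at each price, and*
$$N^*(\mathcal L)=1+n_++n_- .$$

**Proof.** The two candidate moves end at least $h+b$ apart, which gives uniqueness. Joining the backward and forward orbits of $\delta$ gives a sequence of steps in $[\delta,\gamma)$ with $1+n_++n_-$ terms. Every finite segment of it can be shifted up to a chain. Conversely, any finite chain can be shifted down until one of its terms first equals $\delta$. It is then a segment of this sequence. Now apply Theorem 1. □

When $N=N^*(\mathcal L)$ is finite, we solve $(Q(N))$ and apply rule (6). Repeating this from each new inventory level yields an optimal infinite horizon schedule.

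Table 1 illustrates Corollary 3. For example, when $h=7$ the joined orbit is, to two decimals,
$$84.12\to101.24\to81.38\to98.20\to78\to94.44 .$$

**Table 1. The least uniform forecast horizon for $\alpha=0.9$, $\delta=78$, $\gamma=102$, $b=28$**

| Holding cost $h$ | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|
| $N_h$ | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 1 |
| $N_b$ | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 |
| $N^*(\mathcal L)$ | 4 | 6 | 6 | 12 | $\infty$ | 8 | 4 | 4 | 2 |

In no column does it pay to hold or delay a unit for more than one period. Even so, raising the holding cost from 6 to 10 takes the required forecast from four periods to infinity. Without backlogging, a higher holding cost never lengthens the uniform horizon. With backlogging, the horizon depends on how nearly holding and backlogging costs can cancel within the range of marginal production costs.
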